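# Learning from Offline Datasets without the Initial State Distribution: Exact Minimax Rates via Reweighted Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative Density Estimation (Cen et al., 2024) needs the initial state distribution used in training to match the one met at deployment. So do the standard guarantees for offline reinforcement learning with general function classes and partial coverage. We determine the cost of removing this requirement, up to universal constants, for realizable finite model classes.

We give an algorithm that is told nothing about the initial states and competes with every covered policy from every initial distribution simultaneously. Under $\chi^2$ coverage its regret from $n$ transitions has order $n^{-1/4}$, compared with $n^{-1/2}$ for a known initial distribution. This loss is unavoidable. Moreover, every algorithm that attains the $n^{-1/2}$ rate at its nominal initial distribution has constant regret under some covered shift. We find the full trade-off between these two regrets, and the minimax rate for every number of sampled initial states. A model-free algorithm attains the same dependence on $n$ under Bellman completeness.

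## 1 Introduction

A Markov decision process has one policy that is optimal from every state, so a planner does not need to know where episodes begin. In offline reinforcement learning (RL), a dataset may support an aggressive policy from one population of initial states and only a cautious policy from another. The appropriate amount of conservatism can then depend on the initial distribution.

Stationary distribution correction (DICE) methods put this distribution into their flow constraint. Cen et al. (2024) add a cap on the out-of-distribution density, and report that the resulting method, CDE, does well with sparse rewards and scarce data. They identify its dependence on the initial distribution as its main limitation, and they omit the AntMaze tasks for this reason.

The same dependence appears in the main theoretical algorithms, which maximize a worst-case value at a given initial distribution (Xie et al., 2021; Uehara & Sun, 2022). More data does not remove it. Take two equally likely initial states and a safe action that pays $0.4$. A second action, absent from the data, pays $(1,0)$ at the two states in one candidate model and $(0,1)$ in the other. The max-min policy takes the second action at both states. From one of them it loses $0.4$ against the behavior policy.

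We ask whether a better algorithm can avoid this dependence, and at what cost. Let $N$ be the size of the model class, let $C$ bound the density ratio of the comparator, and put $\bar C=C/(1-\gamma)$. Up to universal constants, regret $\varepsilon$ requires and is achieved by the following numbers of transitions.

| Bound on the density ratio | Initial distribution known | Initial distribution unknown |
|---|---|---|
| $L^\infty$ (concentrability) | $\bar C\log N/\varepsilon^2$ | $\bar C^2\log N/\varepsilon^2$ |
| $L^2$ ($\chi^2$ divergence) | $(\bar C/\varepsilon)^2\log N$ | $(\bar C/\varepsilon)^4\log N$ |

The rates for a known distribution are essentially standard. Our contributions are the following.

1. We give one algorithm whose output is competitive from all initial distributions at once. It attains both rates in the last column without knowing $C$ or the type of coverage (Theorem 1).

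2. We determine the trade-off between regret at a nominal initial distribution and regret under shift. Under $\chi^2$ coverage, the limitation reported for CDE is shared by every rate-optimal algorithm (Theorem 2).

3. We determine the minimax regret with $m$ samples of the deployment initial state, for every $m\ge0$ and with no logarithmic gap (Theorem 3).

4. We extend the upper bound for an unknown initial distribution to model-free learning (Theorem 4).

## 2 Related Work

**Offline RL with a known initial distribution.** OptiDICE (Lee et al., 2021), CDE and PRO-RL (Zhan et al., 2022) use the initial distribution in a Lagrangian. The statistical error in PRO-RL includes a term of order $m^{-1/2}$ when this distribution is estimated from $m$ samples. Xie et al. (2021), Uehara & Sun (2022) and Liu et al. (2026) apply pessimism at a known initial state or distribution. Wang et al. (2024) obtain horizon-free bounds for model classes in that setting.

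**Offline RL without the initial distribution.** Pointwise bonuses do not use the initial distribution, but their guarantees scale with the number of states or the feature dimension (Jin et al., 2021; Rashidinejad et al., 2021; Li et al., 2022). Tran et al. (2026) observe that such bonuses are too pessimistic in sparse linear models. Our lower bounds use sparse linear rewards and apply to all algorithms.

The closest result we know for general classes is the soft Q-learning method of Uehara et al. (2023). It allows a shifted initial distribution and needs only two realizable functions. It uses $O(\varepsilon^{-8})$ samples and requires coverage of the soft-optimal policy started from the data distribution. The mismatch argument of Kakade & Langford (2002) likewise needs near-optimality from a broad restart distribution. We require only that the comparator be covered from its own, unknown, initial distribution.

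**Learning with abstention.** Goldwasser et al. (2020) trade rejections on a training distribution against errors on a test distribution, given unlabeled test points. Goel et al. (2026) study stopping rules of this kind for imitation. Our stopping action and the product form of our trade-off are related to these ideas. In Theorem 1, however, there are no test samples, and stopping is charged as regret.

We also use model-disagreement penalties (Yu et al., 2020; Kidambi et al., 2020), multiplicative weights (Freund & Schapire, 1997), likelihood bounds (Zhang, 2006), total-variance arguments (Azar et al., 2013; Wang et al., 2024), exchangeability (Haussler et al., 1994) and the second-moment method (Ingster & Suslina, 2003).

## 3 Method

### 3.1 Preliminaries

The state and action spaces $\mathcal S,\mathcal A$ are finite, and no bound depends on their sizes. A model $M$ assigns to each $(s,a)$ a finitely supported law of $(r,s')$ with $r\in[0,1]$. Policies may be randomized and history dependent. For a discount $\gamma\in[0,1)$, write $V_M^\pi(s)$ for the value and $V_M^\pi(\rho)=\mathbb E_\rho V_M^\pi$. Define

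$$\omega^\pi_{\rho,M}(s,a)=\sum_{t\ge0}\gamma^t\Pr(s_t=s,\ a_t=a),\qquad d^\pi_{\rho,M}=(1-\gamma)\,\omega^\pi_{\rho,M}.$$

We omit $M$ for the true model $M^*$, and write $\langle\omega,g\rangle=\sum_{s,a}\omega(s,a)g(s,a)$.

The dataset consists of independent transitions with $(s,a)\sim d^{\mathcal D}$ and $(r,s')\sim M^*(\cdot|s,a)$. The distribution $d^{\mathcal D}$ is unknown, and $\nu$ is its state marginal. The regret of $\hat\pi$ against a pair $(\rho,\pi)$ is $V^\pi(\rho)-V^{\hat\pi}(\rho)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

**Assumption 1.** The learner has a class $\mathcal M\ni M^*$ of at most $N$ models, and $V_M^\pi(s)\le1$ for all $M\in\mathcal M$, $\pi$ and $s$.

This normalization covers sparse goal-reaching rewards. It also covers dense rewards after multiplication by $1-\gamma$.

We measure coverage by the **coverage profile**

$$\Phi^\pi_\rho(t)=\max\{\langle\omega^\pi_\rho,g\rangle:\ 0\le g\le1,\ \mathbb E_{d^{\mathcal D}}g\le t\}.$$

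It is the time the comparator can spend in a region holding a fraction $t$ of the data. It is nondecreasing, is at least $\min\{t,1\}$, and satisfies $\Phi(ct)\le c\Phi(t)$ for $c\ge1$. Since $\rho(s)\le\sum_a\omega^\pi_\rho(s,a)$,

$$\mathbb E_\rho g\le\Phi^\pi_\rho(\mathbb E_\nu g)\qquad\text{for every }g:\mathcal S\to[0,1].\tag{1}$$

Let $(p,q)$ be $(\infty,1)$ or $(2,2)$. A pair $(\rho,\pi)$ is **covered** if $d^\pi_\rho\ll d^{\mathcal D}$ and $\|d^\pi_\rho/d^{\mathcal D}\|_{L^p(d^{\mathcal D})}\le C$. For a covered pair, Hölder's inequality gives

$$\Phi^\pi_\rho(t)\le\psi(t):=\bar C\,t^{1/q},\qquad \bar C=C/(1-\gamma).\tag{2}$$

### 3.2 Reweighted Disagreement Penalties

The algorithm learns a value estimate with two properties. It underestimates covered policies only slightly. It overestimates its own policy only slightly, where we average the *positive part* of the error over the data states. The positive part prevents the cancellation between states seen in the introduction.

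#### 3.2.1 Model Estimation

Let $\iota=\log(3N/\delta)$ and define

$$\Delta(P,Q)(s,a)=\sum_{r,s'}\Big(\sqrt{P(r,s'|s,a)}-\sqrt{Q(r,s'|s,a)}\Big)^2.$$

From $n$ transitions, compute a maximum likelihood model $\hat M\in\mathcal M$. Put $\Delta_M=\Delta(M,\hat M)$ and

$$\mathcal C=\Big\{M\in\mathcal M:\ \sum_{i=1}^n\Delta_M(s_i,a_i)\le2\iota\Big\}.$$

We also hold out $n$ states $x_1,\dots,x_n\sim\nu$ from further transitions. Using $2n$ transitions instead of $n$ affects only constants below.

#### 3.2.2 Policy Optimization and Extraction

Add to every model a stopping action that leads to a sink, with zero reward and zero penalty from then on.

> **Algorithm 1: Reweighted Disagreement Penalties**, with parameter $\beta\in(0,1]$.
>
> Let $p_1$ be uniform on $\mathcal C$. For $t=1,\dots,n$:
>
> 1. Set the penalty $b_t=(20/\beta)\,\mathbb E_{M\sim p_t}\Delta_M$.
> 2. In $\hat M$ with reward $r-b_t$, compute the optimal value $L_t$ and a deterministic stationary policy $\pi_t$ that is optimal from every state.
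> 3. Define $g_{t,M}=(L_t-V_M^{\pi_t})_+$ and update $p_{t+1}(M)\propto p_t(M)\,(1+g_{t,M}(x_t))$.
>
> Output the policy $\hat\pi$ that draws $t$ uniformly once and follows $\pi_t$.

Because stopping is available, $0\le L_t\le1$. At deployment we replace stopping by any fixed action. Rewards are nonnegative, so this cannot reduce the value.

### 3.3 Theoretical Analysis

The first result makes no coverage assumption.

**Theorem 1 (One policy for all initial distributions).** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $\rho$ and $\pi$,*

$$V^\pi(\rho)-V^{\hat\pi}(\rho)\le4\,\Phi^\pi_\rho\Big(\frac{150\,\iota}{n\beta}\Big)+2\,\Phi^\pi_\rho\Big(3\beta+\frac{3\iota}{n}\Big).$$

*In particular, if $\iota\le n$, the choice $\beta=\sqrt{\iota/n}$ gives regret $\lesssim\Phi^\pi_\rho(\sqrt{\iota/n})$.*

The proof is in Appendix A.2. The horizon enters only through the comparator's own profile.

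For the minimax results, assume $C\ge8$, $n\ge20$ and $n^2\le N\le e^n$. Put $u=(\log N)/n$ and

$$R_{\rm kn}=\begin{cases}\sqrt{\bar Cu},&p=\infty,\\ \bar C\sqrt u,&p=2,\end{cases}\qquad R_{\rm un}=\psi(\sqrt u)=\begin{cases}\bar C\sqrt u,&p=\infty,\\ \bar Cu^{1/4},&p=2.\end{cases}$$

Worst cases range over all state and action spaces, classes and true models satisfying Assumption 1, data distributions, and covered pairs.

Suppose first that the learner is given a nominal initial distribution $\rho_0$. Let $\varepsilon_0$ be its worst-case expected regret against covered pairs $(\rho_0,\pi)$. Let $\varepsilon_1\ge\varepsilon_0$ be its worst-case expected regret against all covered pairs $(\rho,\pi)$. Both worst cases also range over $\rho_0$.

**Theorem 2 (The trade-off between efficiency and robustness).**

*(a) Every learner has $\varepsilon_0\gtrsim\min\{1,R_{\rm kn}\}$. Moreover, either $\varepsilon_1\ge1/100$ or*

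$$\varepsilon_0\,\varepsilon_1\gtrsim R_{\rm un}^2.$$

*(b) For every $\varepsilon\in[R_{\rm kn},R_{\rm un}]$, some learner has $\varepsilon_0\lesssim\varepsilon$ and $\varepsilon_1\lesssim R_{\rm un}^2/\varepsilon$.*

The proof is in Appendix A.4. For $p=2$, a learner with $\varepsilon_0\le A\,R_{\rm kn}$ must have $\varepsilon_1\gtrsim\min\{1,\bar C/A\}$, however small $u$ is. Thus **the optimal nominal rate is incompatible with uniform consistency under covered shifts.**

Suppose next that the learner is instead given $m\ge0$ independent samples from the deployment distribution $\rho$. Let $\mathfrak R(n,m)$ be the minimax expected regret.

**Theorem 3 (The value of initial state samples).** *With $v=(\log N)/(m+1)$,*

$$\mathfrak R(n,m)\asymp\min\Big\{1,\ R_{\rm un},\ R_{\rm kn}+\frac{v}{\log(e+v/\psi(u))}\Big\}.$$

*In particular, $\mathfrak R(n,0)\asymp\min\{1,R_{\rm un}\}$, so Algorithm 1 is minimax optimal for both types of coverage.*

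The proof is in Appendix A.5. For a target regret $\varepsilon$ between the two rates, the required number of initial states has order $\log N/\big(\varepsilon\log(e+\varepsilon/\psi(u))\big)$.

All lower bounds hold with two actions, known deterministic transitions, known $d^{\mathcal D}$, one reward per episode, and an optimal policy as comparator.

Finally, the upper bound does not require a model class. Let $\mathcal T^\pi$ be the Bellman operator of a stationary policy $\pi$.

**Theorem 4 (A model-free guarantee).** *Let $\Pi$ be a finite class of stationary policies. Suppose that for each $\pi\in\Pi$ we have a set $\mathcal F_\pi\ni Q^\pi$ of at most $N$ functions $\mathcal S\times\mathcal A\to[0,1]$, with*

$$\mathbb E_{d^{\mathcal D}}(f-\mathcal T^\pi f)^2\le\alpha\quad\text{for all }f\in\mathcal F_\pi,\qquad\text{where }\alpha\ge(\log N)/n>0.$$

*From $n$ further independent states drawn from $\nu$, one can construct $\hat\pi$ such that, for every $\rho$ and every $\pi\in\Pi$,*

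$$\mathbb E\big[V^\pi(\rho)-V^{\hat\pi}(\rho)\big]\le7\,\Phi^\pi_\rho\Big(\sqrt{\alpha/(1-\gamma)}\Big).$$

The proof is in Appendix A.6. If a finite class $\mathcal F$ contains every $Q^\pi$ and is closed under every $\mathcal T^\pi$, the version spaces of Xie et al. (2021) provide such sets with probability $1-\delta$, with $\alpha\asymp\log(|\mathcal F||\Pi|/\delta)/n$.

## 4 Conclusion

Offline RL under partial coverage does not need the initial state distribution, but doing without it has a definite cost. The coverage factor in the sample complexity is squared under concentrability. Under $\chi^2$ coverage, the accuracy factor is squared as well. An algorithm that beats these rates at one initial distribution must pay under shift, as Theorem 2 quantifies.

The results are statistical. They assume exact realizability, and the algorithms enumerate their function classes. We do not claim that the horizon factor in Theorem 4 is sharp. The lower bounds allow general data distributions. The one we use is the occupancy of a behavior policy when $\gamma=1/2$, and the sharp dependence on $\gamma$ under that restriction remains open.

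## References

- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Cen, Liu, Wang, Yao, Lam, Zhao (2024). Learning from sparse offline datasets via conservative density estimation. *ICLR*. arXiv:2401.08819.
- Freund, Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*.
- Goel, Pei, Wang (2026). Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183.
- Goldwasser, Kalai, Kalai, Montasser (2020). Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*.
- Haussler, Littlestone, Warmuth (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*.
- Ingster, Suslina (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.
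- Jin, Yang, Wang (2021). Is pessimism provably efficient for offline RL? arXiv:2012.15085.
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kidambi, Rajeswaran, Netrapalli, Joachims (2020). MOReL: Model-based offline reinforcement learning. *NeurIPS*.
- Lee, Jeon, Lee, Pineau, Kim (2021). OptiDICE: Offline policy optimization via stationary distribution correction estimation. *ICML*.
- Li, Shi, Chen, Chi, Wei (2022). Settling the sample complexity of model-based offline reinforcement learning. arXiv:2204.05275.
- Liu, Snyder, Wei (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- Rashidinejad, Zhu, Ma, Jiao, Russell (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. arXiv:2103.12021.
- Tran, Nika, Radanovic, Tran-Thanh, Mandal (2026). Sparse offline reinforcement learning with corruption robustness. arXiv:2512.24768.
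- Uehara, Kallus, Lee, Sun (2023). Offline minimax soft-Q-learning under realizability and partial coverage. arXiv:2302.02392.
- Uehara, Sun (2022). Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226.
- Wang, Zhou, Lui, Sun (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv preprint.
- Xie, Cheng, Jiang, Mineiro, Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. arXiv:2106.06926.
- Yu et al. (2020). MOPO: Model-based offline policy optimization. *NeurIPS*.
- Zhan, Huang, Huang, Jiang, Lee (2022). Offline reinforcement learning with realizability and single-policy concentrability. arXiv:2202.04634.
- Zhang (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*.

## A Supplementary Derivations and Proofs

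### A.1 Auxiliary Lemmas

**Lemma 1.**

*(a) Let $X_1,\dots,X_n\in[0,1]$ be adapted. With probability at least $1-\delta$,*
$$\sum_i\mathbb E[X_i\mid\text{past}]\le\tfrac85\Big(\sum_iX_i+\log\tfrac1\delta\Big).$$

*(b) Let $p_1$ be uniform on at most $N$ items, and let $p_{t+1}(j)\propto p_t(j)(1+z_t(j))$ with $z_t\in[0,1]$. For every $j$,*
$$\sum_tz_t(j)\le\tfrac32\Big(\log N+\sum_t\mathbb E_{p_t}z_t\Big).$$

*(c) For at most $N$ functions $h_j$ with values in $[0,1]$, i.i.d. points $y_1,\dots,y_k$, and $\lambda>0$,*
$$\mathbb E\max_j\frac1k\sum_ih_j(y_i)\le\frac{\log N}{\lambda k}+\max_j\Big(\mathbb Eh_j+\frac{e^\lambda-1-\lambda}{\lambda}\,\mathbb Eh_j^2\Big).$$

*Proof.* (a) On $[0,1]$ we have $e^{-x}\le1-\frac58x$. Hence $\exp\sum_i(\frac58\mathbb E[X_i\mid\text{past}]-X_i)$ has mean at most one. Apply Markov's inequality.

(b) Comparing one unnormalized weight with the total gives $\prod_t(1+z_t(j))\le N\prod_t(1+\mathbb E_{p_t}z_t)$. Use $\frac23z\le\log(1+z)\le z$ on $[0,1]$.

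(c) By Jensen's inequality, the left side is at most $(\lambda k)^{-1}\log\sum_j(\mathbb Ee^{\lambda h_j})^k$. Use $e^{\lambda x}\le1+\lambda x+(e^\lambda-1-\lambda)x^2$ on $[0,1]$. ∎

**Lemma 2.** *With probability at least $1-2\delta/3$, we have $M^*\in\mathcal C$, and every $M\in\mathcal C$ satisfies $\mathbb E_{d^{\mathcal D}}\Delta_M\le10\iota/n$.*

*Proof.* Let $\ell(M)$ be the likelihood. Given $(s,a)$, the square root of the likelihood ratio of one transition has mean $1-\Delta(M,M^*)/2\le e^{-\Delta(M,M^*)/2}$. Therefore

$$\sqrt{\ell(M)/\ell(M^*)}\ \exp\Big(\tfrac12\sum_i\Delta(M,M^*)(s_i,a_i)\Big)$$

has mean at most one. With probability at least $1-\delta/3$, it is at most $e^\iota$ for all $M$. Taking $M=\hat M$ gives $M^*\in\mathcal C$.

Next apply Lemma 1(a) to $\Delta(M,M')/2$ for every pair of models, with failure probability $\delta/(3N^2)$ each. For $M\in\mathcal C$ and $M'=\hat M$, this gives $\frac n2\mathbb E_{d^{\mathcal D}}\Delta_M\le\frac85(\iota+2\iota)$. ∎

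Define $\kappa_\eta(\Delta)=10\Delta/\eta$ for $\eta\in(0,1]$, and $\kappa_0(\Delta)=2\sqrt\Delta$.

**Lemma 3.** *Let $P,Q\in\mathcal M$, $\Delta=\Delta(P,Q)$, and $b\ge0$. Let $W$ be a $[0,1]$-valued function of the history. Suppose that, at every history $\tau$ ending in a state $s$ and for every action $a$ that $\pi$ can take there,*

$$\mathbb E_{P(\cdot|s,a)}[r+\gamma W(\tau,a,r,s')]\le W(\tau)+b(s,a).$$

*Then, for every $s$ and $\eta\in[0,1]$,*

$$V_Q^\pi(s)-W(s)\le\eta+2\big\langle\omega^\pi_{s,Q},\min\{2,\,b+\kappa_\eta(\Delta)\}\big\rangle.\tag{3}$$

*Consequently, every policy $\pi$ satisfies*

$$V_Q^\pi(s)-V_P^\pi(s)\le\eta+2\langle\omega^\pi_{s,Q},\kappa_\eta(\Delta)\rangle,\tag{4}$$

$$V_Q^\pi(s)-V_P^\pi(s)\le\sqrt{80\,\langle\omega^\pi_{s,Q},\Delta\rangle}.\tag{5}$$

*Proof.* Run $\pi$ in $Q$ from $s$. Let $W_t$ be the value of $W$ at time $t$, and let $\mathbb E_t$ condition on the history through $a_t$. Put

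$$Y_t=r_t+\gamma W_{t+1},\qquad e_t=(\mathbb E_tY_t-W_t)_+,\qquad\mathcal E=\mathbb E\sum_t\gamma^te_t.$$

Both $Y_t$ and $e_t$ lie in $[0,2]$. Telescoping gives $V_Q^\pi(s)-W(s)\le\mathcal E$.

Total variation distance is at most $\sqrt\Delta$, so $e_t\le\min\{2,b+2\sqrt\Delta\}$, evaluated at $(s_t,a_t)$. This proves (3) for $\eta=0$.

For $\eta>0$, integrate $Y_t-\mathbb E_tY_t$ against the identity

$$P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2.$$

By Cauchy–Schwarz, the conditional means of $Y_t$ under $P$ and $Q$ differ by at most $2\sqrt{\Delta\operatorname{Var}_tY_t}+2\Delta$. Hence

$$e_t\le\tfrac\eta8\operatorname{Var}_tY_t+\min\{2,\,b+10\Delta/\eta\}.\tag{6}$$

To bound the variances, let $Z_t=1-W_t$ and $X_t=1-\gamma W_{t+1}=(1-\gamma)+\gamma Z_{t+1}$. Both lie in $[0,1]$. Convexity gives $X_t^2\le1-\gamma+\gamma Z_{t+1}^2$. Since $r_t\ge0$, we have $\mathbb E_tX_t\ge Z_t-e_t$, and so $(\mathbb E_tX_t)^2\ge Z_t^2-2e_t$. Thus

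$$\operatorname{Var}_tX_t\le1-\gamma+\gamma\,\mathbb E_tZ_{t+1}^2-Z_t^2+2e_t.$$

The expected discounted sum of the right side is at most $1+2\mathcal E$. Also $\operatorname{Var}_tY_t\le2\mathbb E_tr_t+2\operatorname{Var}_tX_t$. Assumption 1 therefore gives $\mathbb E\sum_t\gamma^t\operatorname{Var}_tY_t\le4+4\mathcal E$. Summing (6),

$$\mathcal E\le\eta/2+\mathcal E/2+\big\langle\omega^\pi_{s,Q},\min\{2,b+\kappa_\eta(\Delta)\}\big\rangle,$$

which proves (3).

For (4), condition on the internal randomness of $\pi$, so that $\pi$ is deterministic. Apply (3) with $b=0$ and $W$ its value-to-go in $P$, and then average.

For (5), let $h=\langle\omega^\pi_{s,Q},\Delta\rangle$. By (4), the left side is at most $\eta+20h/\eta$ for all $\eta\in(0,1]$. This bound is trivially true for $\eta>1$. Take the infimum over $\eta>0$. ∎

### A.2 Proof of Theorem 1

Work on the event of Lemma 2.

**Overestimation.** Fix $t$ and $s$. Put $h_M=\langle\omega^{\pi_t}_{s,\hat M},\Delta_M\rangle$ and $\bar h=\mathbb E_{p_t}h_M$. The definition of the penalty gives

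$$L_t(s)\le V^{\pi_t}_{\hat M}(s)-20\bar h/\beta.\tag{7}$$

Suppose $\bar h>0$. By (5) and the inequality $(x-y)_+\le x^2/(4y)$ for $y>0$,

$$g_{t,M}(s)\le\big(\sqrt{80h_M}-20\bar h/\beta\big)_+\le\beta\,h_M/\bar h.$$

If $\bar h=0$, every $h_M$ is zero because $p_t$ has full support, and so every $g_{t,M}(s)$ is zero. In both cases $\mathbb E_{p_t}g_{t,M}(s)\le\beta$.

Lemma 1(b) now gives $\sum_tg_{t,M^*}(x_t)\le\frac32(\log N+n\beta)$. The function $g_{t,M^*}$ is determined before $x_t$ is read. Put $\bar g=\frac1n\sum_tg_{t,M^*}$. By Lemma 1(a), with probability at least $1-\delta/3$,

$$\mathbb E_\nu\bar g\le3\beta+3\iota/n.$$

This event involves neither $\rho$ nor $\pi$. On it, (1) gives for all $\rho,\pi$

$$\frac1n\sum_tL_t(\rho)-V^{\hat\pi}(\rho)\le\mathbb E_\rho\bar g\le\Phi^\pi_\rho(3\beta+3\iota/n).\tag{8}$$

**Underestimation.** Bellman optimality gives $\mathbb E_{\hat M}[r+\gamma L_t(s')]\le L_t(s)+b_t(s,a)$ for every $(s,a)$. Apply (3) with $P=\hat M$, $Q=M^*$ and $W=L_t$:

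$$V^\pi(\rho)-L_t(\rho)\le\eta+2\big\langle\omega^\pi_\rho,\min\{2,\,b_t+\kappa_\eta(\Delta_{M^*})\}\big\rangle.\tag{9}$$

Take $\eta=\beta$. By Lemma 2, the function $b_t+10\Delta_{M^*}/\beta$ has $d^{\mathcal D}$-mean at most $300\iota/(n\beta)$. The right side of (9) is therefore at most $\beta+4\Phi^\pi_\rho(150\iota/(n\beta))$. Average over $t$, add (8), and use $\beta\le\Phi^\pi_\rho(\beta)$. ∎

### A.3 Construction of the Hard Instances

Choose $t_0,t_1,\zeta\in(0,1/4]$ and $a_0,a_1\in(0,1]$ with

$$a_0\le\psi(t_0)/8,\qquad a_1\le\psi(t_1)/8,\qquad\zeta^2t_0t_1\le u/120.\tag{10}$$

The learner either receives no samples of the initial state, or receives $m$ of them. In the second case we also require

$$a_0=a_1=a,\qquad64\,am\log(1/t_1)\le\log N.\tag{11}$$

If $t_1<1/n$, raise it to $1/n$. This preserves (10) and (11), because $1/(64n)\le u/120$. We may thus assume $1/t_1\le n\le\sqrt N$.

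**States and data.** The states are $x\in\{0,1\}^{N-1}$ and an absorbing state $\circ$ with zero reward. There are two actions, *safe* and *risky*, and both lead to $\circ$. Let $\xi$ be the law of $N-1$ independent Bernoulli$(t_1)$ coordinates. The distribution $d^{\mathcal D}$ puts mass $1/2$ on $(\circ,\text{safe})$. Otherwise it draws $x\sim\xi$ and chooses risky with probability $t_0$.

**Models.** At every $x$, safe pays $1/2$. Risky pays a Bernoulli reward with mean

$$\tfrac12+\zeta\ \text{ in }M_0,\qquad\tfrac12+\zeta-2\zeta\,\frac{x_j-t_1}{1-t_1}\ \text{ in }M_j,\quad1\le j<N.$$

These means lie in $[0,1]$. In $M_j$, the mean is $1/2-\zeta$ when $x_j=1$ and exceeds $1/2$ otherwise.

**Initial distributions.** Put

$$\rho_0=a_0\xi+(1-a_0)\delta_\circ,\qquad\rho_j=a_1\,\xi(\cdot\mid x_j=1)+(1-a_1)\delta_\circ.$$

**Lemma 4.** *An optimal policy is covered in each of $(M_0,\rho_0)$, $(M_j,\rho_j)$ and $(M_j,\rho_0)$. Consider any learner that knows this construction. Let $R_0$ be its expected regret in $(M_0,\rho_0)$, and let $R_1$ be its expected regret in $(M_j,\rho_j)$, averaged over $1\le j<N$. Then*

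$$\frac{R_0}{a_0\zeta}+\frac{R_1}{a_1\zeta}\ge\frac12.$$

*Proof.* Let the optimal policy play safe at $\circ$, where its density ratio is at most $2$.

From $\rho_0$, its ratio on safe actions at states $x$ is at most $8/3$. The part of its ratio on risky actions has $L^p$ norm at most $(1-\gamma)a_0(2/t_0)^{1/q}\le C/2$.

From $\rho_j$ in $M_j$, it plays safe on $\{x_j=1\}$. These pairs have data mass at least $t_1/4$, so this part of the ratio has norm at most $(1-\gamma)a_1(4/t_1)^{1/q}\le C/2$. In every case the total norm is at most $3+C/2\le C$.

Now condition on the deployment state not being $\circ$. The learner's first action is a randomized function of the transitions, the initial state samples and the deployment state. Let $\mathbb P_j$ be their joint law in $(M_j,\rho_j)$, and let $\bar{\mathbb P}$ be the average over $j\ge1$. Then

$$\frac{R_0}{a_0\zeta}+\frac{R_1}{a_1\zeta}=\mathbb P_0(\text{safe})+\bar{\mathbb P}(\text{risky})\ge1-D_{\rm TV}(\mathbb P_0,\bar{\mathbb P}).$$

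The set of indices of initial state samples different from $\circ$ has the same law under every $\mathbb P_j$. Condition on this set, and let $k$ be its size. With probability at least $7/8$ we have $k\le8am$, and then (11) gives $t_1^{-k}\le N^{1/8}$. When there are no such samples, $k=0$.

Let $\Lambda_j=d\mathbb P_j/d\mathbb P_0$ under this conditioning. It is a product over independent observations, whose factors have the following moments under $\mathbb P_0$.

- Each of the $k$ samples, and the deployment state, contributes $x_j/t_1$. Its second moment is $1/t_1$. For distinct indices, the mixed moment is $1$.
- For one transition, the mixed moment of the factors for $j$ and $j'$ is
$$1+\frac{t_0}{2}\cdot\frac{4\zeta^2\operatorname{Cov}(x_j,x_{j'})}{(1-t_1)^2(1/4-\zeta^2)}.$$
This equals $1$ for $j\ne j'$ and is at most $1+15\zeta^2t_0t_1$ for $j=j'$.

So $\mathbb E_0\Lambda_j\Lambda_{j'}=1$ for $j\ne j'$. When $t_1^{-k}\le N^{1/8}$, the conditional $\chi^2$ divergence of $\bar{\mathbb P}$ from $\mathbb P_0$ is therefore at most

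$$\frac{e^{15n\zeta^2t_0t_1}\,t_1^{-k-1}}{N-1}\le\frac{N^{1/8+1/8+1/2}}{N-1}\le\frac14,$$

where we used $N\ge400$. Since $D_{\rm TV}\le\frac12\sqrt{\chi^2}$, the unconditional distance is at most $1/4+1/8<1/2$. ∎

### A.4 Proof of Theorem 2

**The lower bound on $\varepsilon_0$.** Use the construction without initial state samples, with nominal distribution $\rho_0$. Set $t_1=1/4$ and $a_0=a_1=a=\min\{1,\psi(t_0)\}/8$. Choose

$$(t_0,\zeta)=\begin{cases}\big(1/\bar C,\ \min\{1,R_{\rm kn}\}/6\big),&p=\infty,\\ (u/4,\ 1/4),&p=2.\end{cases}$$

Then (10) holds and $a\zeta\gtrsim\min\{1,R_{\rm kn}\}$. Regret against the optimal policy is nonnegative at each state, and $\rho_j\le4\rho_0$. Hence $R_0\le\varepsilon_0$ and $R_1\le4\varepsilon_0$. Lemma 4 gives $\varepsilon_0\ge a\zeta/10$.

**The lower bound on the product.** Suppose $\varepsilon_1<1/100$. For $i=0,1$, take

$$\zeta=1/4,\qquad a_i=20\varepsilon_i,\qquad t_i=(160\varepsilon_i/\bar C)^q.$$

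Then $0<t_i\le1/4$ and $a_i=\psi(t_i)/8$. If the last condition of (10) held, Lemma 4 would give $1/5+1/5\ge1/2$. Therefore $t_0t_1>u/8$, and so

$$160^2\varepsilon_0\varepsilon_1\ge\bar C^2u^{1/q}/8=R_{\rm un}^2/8.$$

**The upper bound.** We may assume $R_{\rm kn}\le1$, since regret never exceeds one. Take $\delta=1/n$, so that $\iota/n\le2u$. The failure event contributes at most $1/n\le R_{\rm kn}$ to the expected regret.

Set $\beta=u(\bar C/\varepsilon)^q$. Then $\beta\in[\sqrt u,1]$, and

$$\psi(u/\beta)=\varepsilon,\qquad\psi(\beta)=R_{\rm un}^2/\varepsilon\ge\varepsilon.$$

Let $\eta=R_{\rm kn}$ if $p=\infty$, and $\eta=0$ if $p=2$. Write $\kappa_M=\kappa_\eta(\Delta_M)$. Lemma 2 and Hölder's inequality give, for every covered pair and every $M\in\mathcal C$,

$$\eta+\langle\omega^\pi_\rho,\kappa_M\rangle\lesssim R_{\rm kn}.\tag{12}$$

Run Algorithm 1 with a second weight vector $p'_t$, initially uniform on $\mathcal C$. Add $b'_t=4\,\mathbb E_{p'_t}\kappa_M$ to the penalty, and update

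$$p'_{t+1}(M)\propto p'_t(M)(1+z_{t,M}),\qquad z_{t,M}=\big(V^{\pi_t}_{\hat M}(\rho_0)-V_M^{\pi_t}(\rho_0)-\eta\big)_+.$$

The added penalty is nonnegative, so (7) and (8) still hold. Inequality (9) holds with the total penalty. Combining it with (2) and (12) gives, for every covered pair,

$$V^\pi(\rho)-L_t(\rho)\lesssim R_{\rm kn}+\psi(u/\beta)\lesssim\varepsilon.\tag{13}$$

Together with (8), this gives $\varepsilon_1\lesssim\varepsilon+\psi(\beta)\lesssim R_{\rm un}^2/\varepsilon$.

For the nominal distribution, let $\hat\omega_t=\omega^{\pi_t}_{\rho_0,\hat M}$. By (4), $\mathbb E_{p'_t}z_{t,M}\le\frac12\langle\hat\omega_t,b'_t\rangle$. Lemma 1(b) gives

$$\sum_tz_{t,M^*}\le\tfrac32\log N+\sum_t\langle\hat\omega_t,b'_t\rangle.$$

By the definitions of $L_t$ and $z_{t,M^*}$,

$$L_t(\rho_0)-V^{\pi_t}(\rho_0)\le\eta+z_{t,M^*}-\langle\hat\omega_t,b'_t\rangle.$$

The average of the left side is thus at most $\eta+\frac32u\lesssim R_{\rm kn}$. With (13), this gives $\varepsilon_0\lesssim\varepsilon$. ∎

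### A.5 Proof of Theorem 3

Put $J=\psi(u)$, $\lambda=\log(e+v/J)$ and $T=v/\lambda$.

A learner that knows $\rho$ can simulate samples from it. Theorem 2(a) therefore gives $\mathfrak R(n,m)\gtrsim\min\{1,R_{\rm kn}\}$, which settles the case $R_{\rm kn}>1$. Assume from now on that $R_{\rm kn}\le1$, so that $J\le R_{\rm kn}$.

**Upper bound.** Theorem 1 with $\delta=1/n$ and $\beta=\sqrt u$ gives $\mathfrak R(n,m)\lesssim R_{\rm un}$. It remains to attain $R_{\rm kn}+T$.

Let $y_1,\dots,y_m\sim\rho$ be the samples. On seeing the deployment state $y_0$, form the empirical distribution $\hat\rho$ of $y_0,\dots,y_m$. Execute a policy $\tilde\pi$ that maximizes $\min_{M\in\mathcal C}V_M^{\tilde\pi}(\hat\rho)$ to within $1/n$, chosen as a function of $\mathcal C$ and $\hat\rho$ only.

Condition on transitions for which Lemma 2 holds. The states $y_0,\dots,y_m$ are exchangeable, so

$$\mathbb EV^{\tilde\pi}(y_0)=\mathbb EV^{\tilde\pi}(\hat\rho)\ge\mathbb E\min_{M\in\mathcal C}V_M^\pi(\hat\rho)-1/n.$$

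With $h_M=(V^\pi-V^\pi_M)_+$, the regret is at most $\mathbb E\max_{M\in\mathcal C}\mathbb E_{\hat\rho}h_M+1/n$.

Since $\Delta(M,M^*)\le2\Delta_M+2\Delta_{M^*}$, we have $\mathbb E_{d^{\mathcal D}}\Delta(M,M^*)\lesssim u$. We now bound two moments of $h_M$.

- For $p=\infty$, inequality (5) gives $\mathbb E_\rho h_M^2\lesssim J$, and hence $\mathbb E_\rho h_M\lesssim\sqrt J=R_{\rm kn}$.
- For $p=2$, inequality (4) with $\eta=0$ gives $\mathbb E_\rho h_M^2\le\mathbb E_\rho h_M\lesssim R_{\rm kn}=J$.

By Lemma 1(c), the regret is $\lesssim v/\lambda+R_{\rm kn}+e^\lambda J/\lambda$. Since $e^\lambda J=eJ+v$, this is $\lesssim R_{\rm kn}+T$. The failure event adds at most $1/n$.

**Lower bound.** Let $\varepsilon=\min\{1,R_{\rm un},T\}$. It suffices to prove $\mathfrak R(n,m)\gtrsim\varepsilon$ when $\varepsilon\ge R_{\rm kn}$. Take

$$\zeta=\tfrac16,\qquad a_0=a_1=a=\frac{\varepsilon}{256},\qquad t_0=(\varepsilon/\bar C)^q,\qquad t_1=\frac{u}{4t_0}=\tfrac14(J/\varepsilon)^q.$$

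Both $t_0$ and $t_1$ are at most $1/4$. Conditions (10) hold because

$$\psi(t_0)=\varepsilon,\qquad\psi(t_1)\ge R_{\rm un}^2/(4\varepsilon)\ge\varepsilon/4,\qquad\zeta^2t_0t_1=u/144.$$

Since $J\le\varepsilon\le T\le v$, we have $\log(1/t_1)\le2\log(2\varepsilon/J)\le4\lambda$. Therefore

$$64\,am\log(1/t_1)\le\varepsilon m\lambda\le mv\le\log N,$$

which is (11). Lemma 4 gives $\mathfrak R(n,m)\ge a\zeta/4\gtrsim\varepsilon$.

Finally, when $m=0$ we have $v/J\le n$. Thus $T\ge\log N/\log(e+n)\ge1$, which gives the last assertion. ∎

### A.6 Proof of Theorem 4

Put $\beta=\sqrt{\alpha/(1-\gamma)}$. The claim is trivial if $\beta>1$, so assume $\beta\le1$. Write $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$.

**Construction.** Let $x_1,\dots,x_n\sim\nu$ be the given states. On seeing the deployment state $x_0$, form the empirical distribution $\hat\nu$ of $x_0,\dots,x_n$. Keep a distribution $p_t^\pi$ on each $\mathcal F_\pi$, initially uniform. For $t=1,\dots,k$, where $k=\lceil|\Pi|\log N/\beta\rceil$, define

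$$L_t^\pi(s)=\max\big\{l\in[0,1]:\ \mathbb E_{f\sim p_t^\pi}(l-f(s,\pi))_+\le\beta\big\}.$$

Let $\sigma_t(s)$ maximize $L_t^\pi(s)$ over $\pi\in\Pi$, with fixed tie-breaking, and let $L_t(s)$ be the maximum. For every $\pi$, update

$$p^\pi_{t+1}(f)\propto p_t^\pi(f)\Big(1+\mathbb E_{s\sim\hat\nu}\big[\mathbf 1\{\sigma_t(s)=\pi\}\,(L_t(s)-f(s,\pi))_+\big]\Big).$$

Draw $t$ uniformly and execute the policy $\sigma_t(x_0)$.

**Overestimation.** Put $g_t(s)=(L_t(s)-V^{\sigma_t(s)}(s))_+$. The increment in the update for $\pi$ has $p_t^\pi$-mean at most $\beta\,\hat\nu(\sigma_t=\pi)$. Apply Lemma 1(b) to $Q^\pi\in\mathcal F_\pi$ and sum over $\pi$:

$$\frac1k\sum_t\mathbb E_{\hat\nu}g_t\le\frac32\Big(\frac{|\Pi|\log N}{k}+\beta\Big)\le3\beta.\tag{14}$$

**Underestimation.** Fix $(\rho,\pi)$. Put $\phi=\Phi^\pi_\rho(\beta)$ and $\lambda=\phi/\beta$, and define

$$A=\{\omega^\pi_\rho>\lambda d^{\mathcal D}\},\qquad A_0=\{\rho>\lambda\nu\}.$$

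If $d^{\mathcal D}(A)>\beta$, the test function $\beta\mathbf 1_A/d^{\mathcal D}(A)$ would give $\phi>\lambda\beta=\phi$. Hence $d^{\mathcal D}(A)\le\beta$, and so $\omega^\pi_\rho(A)\le\phi$. The same argument with (1) gives $\rho(A_0)\le\phi$.

For $f\in\mathcal F_\pi$, let

$$h_f(s)=\min\big\{1,\ \langle\omega^\pi_s,|\mathcal T^\pi f-f|\,\mathbf 1_{A^c}\rangle\big\}.$$

By Cauchy–Schwarz, $\mathbb E_\rho h_f^2\le\lambda\alpha/(1-\gamma)=\lambda\beta^2$.

Telescoping gives $V^\pi(s)-f(s,\pi)=\langle\omega^\pi_s,\mathcal T^\pi f-f\rangle$. This difference is at most one, so it is at most $2\omega_s^\pi(A)+h_f(s)$. For $\theta=\mathbb E_{p_t^\pi}h_f(s)^2/(4\beta)$, we have $\mathbb E_{p_t^\pi}(h_f(s)-\theta)_+\le\beta$, as in Appendix A.2. The definition of $L_t^\pi$ then gives $L_t(s)\ge V^\pi(s)-2\omega^\pi_s(A)-\theta$. Therefore

$$V^\pi(s)-V^{\sigma_t(s)}(s)\le2\omega^\pi_s(A)+\frac{\mathbb E_{p_t^\pi}h_f(s)^2}{4\beta}+g_t(s).\tag{15}$$

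**Change of measure.** Let $w=(\rho/\nu)\mathbf 1_{A_0^c}$, with $w=0$ where $\nu=0$, so that $w\le\lambda$. Bound the regret by one on $A_0$. Off $A_0$, use (15) and write the expectation over $x_0\sim\rho$ as an expectation over $x_0\sim\nu$ with weight $w(x_0)$.

The states $x_0,\dots,x_n$ are now i.i.d., and the iterates depend on them only through $\hat\nu$. By exchangeability and (14), the expected regret is at most

$$\rho(A_0)+2\omega^\pi_\rho(A)+3\lambda\beta+\frac1{4\beta}\,\mathbb E\max_{f\in\mathcal F_\pi}\mathbb E_{\hat\nu}[w\,h_f^2].$$

Apply Lemma 1(c), with parameter $1$, to the functions $wh_f^2/\lambda$. The expected maximum above is at most $\lambda\big((\log N)/(n+1)+2\beta^2\big)\le3\lambda\beta^2$. The regret is therefore at most $\phi+2\phi+3\phi+\frac34\phi\le7\phi$. ∎
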